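# Minimax Rates for Distribution Estimation from Self-Generated Data under Arbitrary Mixing Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples from a published generative model often enter, unmarked, the training data of its successor. Each estimate then plays two roles: it should be accurate, and it determines how informative the next batch will be. Even on a finite alphabet, the known minimax bounds for this problem match only for some schedules of batch sizes and real-data fractions. In this paper, we close the gap for every schedule. We characterize, up to universal constants, all sequences of worst-case risks that a learner can attain under the squared $\ell_2$ loss and the $\ell_1$ loss. The characterization uses an effective sample size in which the contribution of each batch is truncated. It shows that consistent estimation is possible exactly when the expected number of real samples diverges. It also reveals a regime where the optimal rate after $t$ rounds is $1/(t\log t)$, although the number of real samples grows as an arbitrarily large power of $t$. We extend the upper bound to classes of finite Yatracos dimension and give a second tight characterization for Hölder densities.

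## 1 Introduction

Training data increasingly contains the output of earlier models. Kanabar and Gastpar [1] formulated a basic statistical version of this situation. In round $t$, a learner receives $n_t$ samples from an alphabet of size $k$. Each sample comes from an unknown distribution $P$ with probability $\alpha_t$, and otherwise from the estimate that the learner published last. How accurate can the successive estimates be?

If the origin of every sample were known, the relevant sample size would be $\sum_s n_s\alpha_s$. Subtracting the synthetic component from the empirical distribution gives the smaller sample size $\sum_s n_s\alpha_s^2$. A learner can improve on this by *masking* [2]: it occasionally publishes a model that avoids some symbols, so that their occurrences in the next batch must be real. Masking makes the published model worse, however. The accuracy required in one round therefore limits the information available in later rounds. To our knowledge, this trade-off has not been determined for general schedules.

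We determine it. Suppose that the model published after round $s$ is allowed a risk of order $\varepsilon_s$. We show that the first $t$ batches are then worth $m$ clean samples, where $m$ is the largest solution of

$$
m=\sum_{s\le t}\Big(n_s\alpha_s^2+\varepsilon_{s-1}\min\{n_s\alpha_s,\,m\}\Big).
$$

Up to universal constants, a sequence of risks is attainable if and only if each $\varepsilon_t$ is at least the usual minimax risk for this many clean samples. The result also covers imperfect filters for synthetic data.

Two arguments are needed. The lower bound shows that a rarely used mask is of little value even if it exposes a huge batch, which explains the truncation at $m$. The upper bound correlates the masks across rounds. Each round is masked with small probability, yet *every* realization of the schedule collects enough information at every time.

The truncation can change the rate by a polynomial factor. For $n_t=t^8$ and $\alpha_t=t^{-5}$, the optimal squared error is $t^{-4}$ when origins are known. A lower bound based on expected information gives $t^{-2}$. The true rate is $1/(t\log t)$.

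## 2 Related Work

### 2.1 Model Collapse

Repeated training on generated data can degrade a model [3]. Retaining or adding real data can stabilize particular training procedures [4, 5]. Amin et al. [6] study mean estimation and classification when a fixed fraction of each batch is synthetic, and show that empirical risk minimization can be suboptimal. We study the limits that apply to all distribution learners.

### 2.2 Recursive Distribution Estimation

The closest works are those of Kanabar and Gastpar. In [1], they attain the sample size $\sum_s n_s\alpha_s^2$ for the squared $\ell_2$ and $\ell_1$ losses, with lower bounds that match under additional conditions. In [2], they study watermarks and introduce masking, which narrows the remaining discrepancy to a gap of Jensen type. The problem and the idea of masking are theirs. Our contributions are the truncated lower bound, the correlated masking schedule that matches it, and the extensions beyond finite alphabets.

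### 2.3 Costly Exploration

Lower bounds in which good actions are necessarily uninformative are familiar from dynamic pricing [7] and adaptive control [8]. We combine this reasoning with Assouad's method [9]. Our masking schedule is a continuous variant of Graham's rule of assigning each job to the least loaded machine [10].

## 3 Recursive Estimation and Effective Sample Size

**Definition 1.** A *schedule* is a known sequence of integers $n_t\ge1$ and numbers $\alpha_t\in(0,1]$, $\lambda_t\in[0,1-\alpha_t]$, for $t\ge1$. A *learner* publishes probability distributions $Q_0,Q_1,\dots$, where $Q_t$ is a function of a private random seed and the first $t$ batches. Given the past, batch $t$ consists of $n_t$ independent samples from

$$
\alpha_tP+\lambda_tQ_{t-1}+(1-\alpha_t-\lambda_t)\,\delta_\bot .
$$

For a loss $\ell$, the *risks* of the learner are $r_t=\sup_P\mathbb E\,\ell(Q_t,P)$.

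The symbol $\bot$ stands for a sample removed by a filter. The problem in the introduction has $\lambda_t=1-\alpha_t$, and a clean first batch corresponds to $\alpha_1=1$. A watermark detector with miss rate $\eta_t$ and no false alarms gives $\lambda_t=(1-\alpha_t)\eta_t$. We write

$$
w_t=n_t\alpha_t,\qquad v_t=\frac{n_t\alpha_t^2}{\alpha_t+\lambda_t}\le w_t,\qquad V_t=\sum_{s=1}^t v_s .
$$

Unless stated otherwise, $P$ and $Q_t$ are distributions on $\{1,\dots,k\}$ with $k\ge2$. The minimax risk for $m$ clean samples is of order

$$
\rho(m)=\min\{1,(\kappa/m)^{1/\nu}\},\qquad \rho(0)=1,
$$

where $(\kappa,\nu)=(1,1)$ for the loss $\|Q-P\|_2^2$ and $(\kappa,\nu)=(k,2)$ for the loss $\|Q-P\|_1$.

A learner can sacrifice early rounds to improve later ones. We therefore characterize entire sequences of risks.

**Definition 2.** For a sequence $\varepsilon=(\varepsilon_t)_{t\ge0}$ in $[0,1]$, let

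$$
J_t(m)=V_t+\sum_{s=1}^t\varepsilon_{s-1}\min\{w_s,m\},\qquad
M_t(\varepsilon)=\max\{m\ge0:J_t(m)\ge m\}.
$$

We call $M_t(\varepsilon)$ the *effective sample size*. The sequence is *admissible* if $\varepsilon_t\ge\rho(M_t(\varepsilon))$ for all $t\ge0$.

The function $J_t$ is continuous and bounded, and $J_t(m)/m$ is nonincreasing. Hence $J_t(m)\ge m$ exactly when $m\le M_t(\varepsilon)$. Equivalently, $\varepsilon$ is admissible if and only if every $t$ with $\varepsilon_t<1$ satisfies

$$
\frac{V_t\,\varepsilon_t^\nu}{\kappa}+\sum_{s=1}^t\varepsilon_{s-1}\min\Big\{\frac{w_s\,\varepsilon_t^\nu}{\kappa},\,1\Big\}\ \ge\ 1. \tag{1}
$$

## 4 Relating Risk to Effective Sample Size

We first show that admissibility is necessary. We bound the information in one sample and then combine the rounds.

### 4.1 Information in One Sample

Let $\mu$ be a probability measure and let $A_1,\dots,A_D$ be disjoint sets of measure $1/D$. Let $\varphi_j$ vanish outside $A_j$ and satisfy $|\varphi_j|\le1$, $\int\varphi_j\,d\mu=0$ and $\int\varphi_j^2\,d\mu=\gamma/D$. For $0<a\le1/2$ and $\sigma\in\{\pm1\}^D$, let $P_\sigma$ have $\mu$-density

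$$
p_\sigma=1+a\sum_j\sigma_j\varphi_j\ \ge\ \tfrac12 .
$$

For a distribution $Q$, let $q$ be the density of its absolutely continuous part with respect to $\mu$. With $\operatorname{sign}(0)=1$, define

$$
\theta_j(Q)=D\,\mu\{x\in A_j:q(x)<\tfrac14\},\qquad \hat\sigma_j(Q)=\operatorname{sign}\int\varphi_j\,dQ .
$$

Thus $\theta_j(Q)$ is the fraction of $A_j$ that $Q$ masks. On general spaces, $\|\cdot\|_1$ denotes the total variation norm of a signed measure.

**Lemma 1.** *For every $Q$ and $\sigma$,*

$$
\|Q-P_\sigma\|_1\ge\frac1{4D}\sum_j\theta_j(Q),\qquad
\|Q-P_\sigma\|_1\ge\frac{a\gamma}{D}\,\#\{j:\hat\sigma_j(Q)\ne\sigma_j\}. \tag{2}
$$

*If $\sigma'$ differs from $\sigma$ only in coordinate $j$, then the Kullback–Leibler divergence between the laws of batch $s$ under $P_\sigma$ and $P_{\sigma'}$, given $Q_{s-1}=Q$, is at most*

$$
\frac{16a^2}{D}\big(v_s+w_s\,\theta_j(Q)\big). \tag{3}
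$$

The proof is in Supplementary Note A. By the lemma, information beyond $v_s$ requires masking, and masking incurs loss.

### 4.2 Combining the Rounds

Summing (3) bounds the expected information. This is not enough, because the expectation may be dominated by rare runs in which a large batch is masked. We bound the probability of those runs separately.

**Theorem 1.** *For either loss, every $k\ge2$, every schedule and every learner, the sequence $\varepsilon_t=\min\{1,512\,r_t\}$ is admissible.*

The proof, given in Supplementary Note A, places a hybrid experiment between two neighboring hypotheses. The hybrid is close to one of them in Kullback–Leibler divergence and can be coupled to the other.

## 5 Building an Optimal Learner

The learner draws one uniform seed $\omega\in[0,1)$ and masks round $s$ if $\omega$ lies in a set $E_s$. Define the *load*

$$
L_t(\omega)=\sum_{s\le t}w_s\mathbf 1\{\omega\in E_s\}.
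$$

We choose $E_s$ to have measure $\min\{1,4\varepsilon_{s-1}\}$ and to consist of the least loaded seeds:

$$
L_{s-1}(\omega)\le L_{s-1}(\omega')\qquad\text{for all }\omega\in E_s,\ \omega'\notin E_s. \tag{4}
$$

Inductively, $L_{s-1}$ is a step function, so $E_s$ can be taken to be a finite union of intervals. If its measure is one, we take $E_s=[0,1)$.

**Lemma 2.** *For every $t$ and every $\omega$, we have $V_t+L_t(\omega)\ge M_t(\varepsilon)/2$.*

We next remove the synthetic component from each batch. Fix a point $z$ of the sample space and replace every $\bot$ by $z$. Let $\hat R_s$ be the resulting empirical distribution of batch $s$, and set

$$
\tilde P_s=\frac{\hat R_s-\lambda_sQ_{s-1}-(1-\alpha_s-\lambda_s)\delta_z}{\alpha_s}. \tag{5}
$$

**Lemma 3.** *Given the past, $\tilde P_s$ is unbiased for $P$. For every finite partition $\mathcal C$ of the sample space, its conditional variances satisfy $\sum_{A\in\mathcal C}\operatorname{Var}\tilde P_s(A)\le2/v_s$. If $Q_{s-1}=\delta_z$, the bound improves to $2/w_s$.*

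Lemmas 1 and 3 both rely on cancelling a common mixture component. Andéol et al. [11, Lemma 1] use such a cancellation for the Wasserstein distance between a true distribution and its mixture with a model-labeled one.

> **Algorithm 1.** Input: a schedule and a sequence $\varepsilon$.
>
> Draw $\omega$ uniformly from $[0,1)$ and choose any $\hat P_0$. For $t=1,2,\dots$:
>
> 1. If $\omega\in E_t$, publish $Q_{t-1}=\delta_z$ and set $u_t=w_t$. Otherwise publish $Q_{t-1}=\hat P_{t-1}$ and set $u_t=v_t$.
> 2. Receive batch $t$ and compute $\tilde P_t$ by (5).
> 3. Set $U_t=\sum_{s\le t}u_s$ and $\bar P_t=U_t^{-1}\sum_{s\le t}u_s\tilde P_s$.
> 4. Let $\hat P_t$ be the Euclidean projection of $\bar P_t$ onto the probability simplex.

**Theorem 2.** *For either loss, every $k\ge2$, every schedule and every admissible $\varepsilon$, Algorithm 1 has $r_t\le16\,\varepsilon_t$ for all $t$.*

The proofs are in Supplementary Note A. Together, Theorems 1 and 2 identify the attainable risk sequences with the admissible ones, up to universal constant factors.

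### 5.1 Beyond Finite Alphabets

The Yatracos class of a family of densities consists of the sets $\{p>p'\}$, for $p,p'$ in the family [12]. It has finite VC dimension for Gaussians and for finite-dimensional exponential families, among others. We make the usual measurability assumptions.

**Theorem 3.** *Let $P$ range over a family whose Yatracos class has VC dimension at most $k$. If $\varepsilon$ is admissible for $(\kappa,\nu)=(k,2)$, then some learner satisfies $\sup_P\mathbb E\|Q_t-P\|_1\le C\varepsilon_t$ for all $t$, where $C$ is universal.*

By Theorem 1, finite alphabets are the hardest families of a given dimension, up to constants.

For smooth densities, the learner can instead mask a small, finely scattered part of the space in every round. This removes the truncation. Fix $\beta>0$ and $B>1$, and put $b=\lceil\beta\rceil$. Let $\mathcal H$ consist of the densities on $[0,1]^d$ whose derivatives of orders $0,\dots,b-1$ are bounded by $B$, and whose derivatives of order $b-1$ are $(\beta-b+1)$-Hölder with constant $B$. Set

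$$
\rho_\beta(m)=\min\{1,m^{-\beta/(2\beta+d)}\},\qquad
\bar M_t(\varepsilon)=\sum_{s=1}^t(v_s+\varepsilon_{s-1}w_s).
$$

**Theorem 4.** *Let $P$ range over $\mathcal H$, let the loss be $\|Q-P\|_1$, and allow the learner to publish any distribution on $[0,1]^d$. There is a constant $C=C(\beta,d,B)$ such that, for every schedule:*

1. *For every learner, $\varepsilon_t=\min\{1,Cr_t\}$ satisfies $\varepsilon_t\ge\rho_\beta(\bar M_t(\varepsilon))$ for all $t$.*
2. *For every sequence in $[0,1]$ satisfying these inequalities, some learner has $r_t\le C\varepsilon_t$ for all $t$.*

Both theorems are proved in Supplementary Note B.

## 6 Explicit Rates

We return to a fixed finite alphabet and evaluate condition (1). The two corollaries hold for either loss and are proved in Supplementary Note C.

**Corollary 1.** *A learner with $r_t\to0$ exists if and only if $\sum_t n_t\alpha_t=\infty$.*

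**Corollary 2.** *Suppose $w_t\asymp t^{x-1}$ and $v_t\asymp t^{y-1}$, where $x>0$ and $y\le x$. For $t\ge2$, let*

$$
e_t=\min\{t^{-y/\nu},f_t\},\qquad
f_t=\begin{cases}t^{-x/(\nu+1)}&\text{if }x\le\nu+1,\\[1mm] 1/(t\log t)&\text{if }x>\nu+1.\end{cases}
$$

*Then some learner has $r_t=O(e_t)$, and no learner has $r_t=o(e_t)$.*

Table 1 gives an example of each of the three regimes.

| $n_t$ | $\alpha_t$ | Known origins | No masks, $\rho(V_t)$ | Lower bound without truncation | Optimal rate |
|---|---|---|---|---|---|
| $1$ | $t^{-1/4}$ | $t^{-3/4}$ | $t^{-1/2}$ | $t^{-1/2}$ | $t^{-1/2}$ |
| $1$ | $t^{-2/3}$ | $t^{-1/3}$ | $1$ | $t^{-1/6}$ | $t^{-1/6}$ |
| $t^8$ | $t^{-5}$ | $t^{-4}$ | $1$ | $t^{-2}$ | $1/(t\log t)$ |

*Table 1: Orders of the squared $\ell_2$ risk when $\lambda_t=1-\alpha_t$.*

The last row also shows why Algorithm 1 correlates its masks. With independent masks of probability $O(1/(s\log s))$, there would be no mask between some fixed round and round $t$ with probability at least $(\log t)^{-O(1)}$. On that event the total weight $U_t$ would stay bounded.

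For Hölder densities, take constant $n$ and $\alpha$, no filter, and $N=nt$. The sequence

$$
\varepsilon_t=\min\big\{1,\ (\alpha^2N)^{-\beta/(2\beta+d)},\ (\alpha N)^{-\beta/(3\beta+d)}\big\} \tag{6}
$$

is nonincreasing, so $\bar M_t(\varepsilon)\ge\alpha N(\alpha+\varepsilon_t)$. It therefore satisfies the condition of Theorem 4. Conversely, the average $\bar\varepsilon$ of the first $t$ terms of any sequence satisfying that condition obeys $\bar\varepsilon\ge\rho_\beta(\alpha N(\alpha+\bar\varepsilon))$. Hence no learner has an average risk of smaller order than (6).

## 7 Conclusion

We have characterized the attainable risks in recursive distribution estimation on a finite alphabet, for all schedules and up to universal constants. Tolerated error in one round buys information in the next, and a truncated sum measures exactly how much. For Hölder densities the same principle holds without truncation.

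The results concern expected loss, randomized learners and known mixing fractions. In particular, Algorithm 1 publishes a point mass with small probability. Unknown fractions, guarantees that hold simultaneously in all rounds, and unbounded losses such as the Kullback–Leibler divergence are not covered here.

---

# Supplementary Notes

## A Proofs of Main Results

### Proof of Lemma 1

Where $q<1/4$, we have $p_\sigma-q>1/4$. Integrating gives the first inequality in (2).

The functions $\varphi_j$ have disjoint supports and are bounded by one, so

$$
\|Q-P_\sigma\|_1\ge\sum_j\Big|\int\varphi_j\,d(Q-P_\sigma)\Big|.
$$

Since $\int\varphi_j\,dP_\sigma=\sigma_ja\gamma/D$, each wrong sign contributes at least $a\gamma/D$. This gives the second inequality.

For (3), the two laws of one sample have the same singular part and the same mass at $\bot$. Bounding their Kullback–Leibler divergence by their $\chi^2$ divergence gives

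$$
\int_{A_j}\frac{(2a\alpha_s\varphi_j)^2}{\alpha_sp_{\sigma'}+\lambda_sq}\,d\mu
\le\frac{16a^2\alpha_s^2}{D(\alpha_s+\lambda_s)}+\frac{8a^2\alpha_s\theta_j(Q)}{D}.
$$

Here the denominator is at least $(\alpha_s+\lambda_s)/4$ where $q\ge1/4$, and at least $\alpha_s/2$ elsewhere. Multiplying by $n_s$ proves (3). ∎

### Proof of Theorem 1

Take $D=\lfloor k/2\rfloor$ for the $\ell_1$ loss and $D=1$ for the squared loss. Let $\mu$ be uniform on $\{1,\dots,2D\}$, let $A_j=\{2j-1,2j\}$, and let $\varphi_j=\mathbf 1_{\{2j-1\}}-\mathbf 1_{\{2j\}}$. Then $\gamma=1$. Fix $t$ and $m>M_t(\varepsilon)$, so that $J_t(m)<m$. Set

$$
a=\min\Big\{\frac12,\ \frac18\sqrt{D/m}\Big\}.
$$

Let $\mathbb P_\sigma$ be the law of the seed and the first $t$ batches under $P_\sigma$. Below, $\operatorname{avg}$ denotes the uniform average over $(\sigma,j)$, and $\sigma'$ is $\sigma$ with coordinate $j$ flipped. We write $\mathrm{TV}$ for the largest difference between the probabilities that two laws assign to an event.

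*Step 1: Masks are rare.* For $s\le t$, let $\pi_s=\operatorname{avg}\mathbb P_\sigma(\theta_j(Q_s)>0)$.

A nonzero $\theta_j$ is at least $1/2$, so (2) gives $\pi_s\le8r_s$ for the $\ell_1$ loss. For the squared loss, $\theta_1(Q_s)>0$ means that one of the first two symbols has probability below $1/8$ under $Q_s$. Its probability under $P_\sigma$ is at least $1/4$, so $\pi_s\le64r_s$. In both cases,

$$
\pi_s\le\varepsilon_s,\qquad\text{and}\qquad \pi_s\le\varepsilon_s/8\ \text{ whenever }\varepsilon_s<1 .
$$

Call a round $s\le t$ *large* if $w_s\ge m$, and *small* otherwise. From $J_t(m)<m$ we get $\sum_{s\text{ large}}\varepsilon_{s-1}<1$. In particular, every term of this sum is below one. Therefore

$$
\sum_{s\text{ large}}\pi_{s-1}\le\frac18,\qquad
V_t+\sum_{s\text{ small}}w_s\pi_{s-1}\le m. \tag{7}
$$

*Step 2: A hybrid experiment.* Fix $(\sigma,j)$. Call round $s$ *exceptional* if it is large and $\theta_j(Q_{s-1})>0$. This is determined before batch $s$ is drawn. Let $\mathbb H_{\sigma,j}$ be the law obtained by running the learner with real distribution $P_\sigma$ in exceptional rounds and $P_{\sigma'}$ in all other rounds.

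The experiments $\mathbb H_{\sigma,j}$ and $\mathbb P_{\sigma'}$ can be coupled to agree until the first exceptional round. Hence

$$
\mathrm{TV}(\mathbb H_{\sigma,j},\mathbb P_{\sigma'})
\le\sum_{s\text{ large}}\mathbb P_{\sigma'}(\theta_j(Q_{s-1})>0).
$$

In the chain rule for $\mathrm{KL}(\mathbb P_\sigma\|\mathbb H_{\sigma,j})$, exceptional rounds contribute zero. The other large rounds have $\theta_j=0$. By (3),

$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb H_{\sigma,j})
\le\frac{16a^2}{D}\Big(V_t+\sum_{s\text{ small}}w_s\,\mathbb P_\sigma(\theta_j(Q_{s-1})>0)\Big).
$$

The pair $(\sigma',j)$ is also uniform. The triangle inequality, Pinsker's inequality, Jensen's inequality and (7) now give

$$
\operatorname{avg}\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})
\le\frac18+\sqrt{\frac{8a^2m}{D}}\le\frac18+\frac1{\sqrt8}<\frac12 .
$$

*Step 3: From testing to estimation.* The two error probabilities of a test between $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})$. Thus

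$$
\operatorname{avg}\mathbb P_\sigma\big(\hat\sigma_j(Q_t)\ne\sigma_j\big)\ge\tfrac14 . \tag{8}
$$

For the $\ell_1$ loss, (2) and $D\ge k/3$ give $r_t\ge a/4\ge\rho(m)/64$.

For the squared loss, a wrong sign implies that the first two coordinates of $Q_t-P_\sigma$ differ by at least $a$. The loss is then at least $a^2/2$, so $r_t\ge a^2/8\ge\rho(m)/512$.

Letting $m\downarrow M_t(\varepsilon)$ and using $\rho\le1$, we conclude that $\varepsilon_t\ge\rho(M_t(\varepsilon))$. ∎

### Proof of Lemma 2

Fix $t$ and a seed $\omega_0$, and put $m=M_t(\varepsilon)$. We may assume $L_t(\omega_0)<m$. Let $S=\{s\le t:\omega_0\notin E_s\}$.

For $s\in S$, the set $E_s$ is not all of $[0,1)$, so its measure is $4\varepsilon_{s-1}$. By (4), every $\omega\in E_s$ satisfies $L_{s-1}(\omega)\le L_{s-1}(\omega_0)<m$. It follows that, for every $\omega$,

$$
\sum_{s\in S:\ \omega\in E_s}\min\{w_s,m\}\le2m .
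$$

Indeed, the last term is at most $m$. The earlier terms sum to at most the load of $\omega$ just before the round of that last term, which is less than $m$.

Integrating over $\omega$ gives $\sum_{s\in S}\varepsilon_{s-1}\min\{w_s,m\}\le m/2$. Since $\varepsilon_{s-1}\le1$, the corresponding sum over the rounds outside $S$ is at most $L_t(\omega_0)$. Therefore

$$
m\le J_t(m)\le V_t+\frac m2+L_t(\omega_0). \qquad ∎
$$

### Proof of Lemma 3

After replacing $\bot$ by $z$, the samples have law $R=\alpha_sP+\lambda_sQ_{s-1}+(1-\alpha_s-\lambda_s)\delta_z$. This proves unbiasedness. Moreover,

$$
\sum_{A\in\mathcal C}\operatorname{Var}\tilde P_s(A)
=\frac{1-\sum_AR(A)^2}{n_s\alpha_s^2}
\le\frac{1-R(\{z\})^2}{n_s\alpha_s^2}
\le\frac{2(1-R(\{z\}))}{n_s\alpha_s^2}.
$$

We always have $1-R(\{z\})\le\alpha_s+\lambda_s$. If $Q_{s-1}=\delta_z$, we have $1-R(\{z\})\le\alpha_s$. ∎

### Proof of Theorem 2

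Both losses are at most 2. Admissibility forces $\varepsilon_0=1$, which settles $t=0$.

Let $t\ge1$ and condition on $\omega$. The weights $u_s$ are then deterministic. Since $w_s\ge v_s$, Lemma 2 gives

$$
U_t\ge\max\{V_t,L_t(\omega)\}\ge M_t(\varepsilon)/4 . \tag{9}
$$

By Lemma 3, the vectors $\tilde P_s-P$ are martingale differences. Their orthogonality gives

$$
\mathbb E\big[\|\bar P_t-P\|_2^2\mid\omega\big]
\le\frac1{U_t^2}\sum_{s\le t}u_s^2\,\frac2{u_s}=\frac2{U_t}. \tag{10}
$$

Projection onto the simplex does not increase the Euclidean distance to $P$. Hence $\mathbb E\|\hat P_t-P\|_2^2\le8/M_t(\varepsilon)$, and by Cauchy–Schwarz $\mathbb E\|\hat P_t-P\|_1\le\sqrt{8k/M_t(\varepsilon)}$. Combined with the trivial bound 2, this gives, for either loss,

$$
\mathbb E\,\ell(\hat P_t,P)\le8\rho(M_t(\varepsilon))\le8\varepsilon_t .
$$

Finally, $Q_t=\hat P_t$ unless $\omega\in E_{t+1}$. This event has probability at most $4\varepsilon_t$ and adds at most $8\varepsilon_t$ to the risk. ∎

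## B Extension of Theory to General Model Classes

### Proof of Theorem 3

We use the following standard consequence of chaining and the covering bound for VC classes [13, Corollary 2.2.8 and Theorem 2.6.4]. If $\mathcal A$ has VC dimension at most $k$, with $k\ge1$, then for fixed points $x_i$, reals $c_i$ and independent uniform signs $\xi_i$,

$$
\mathbb E\sup_{A\in\mathcal A}\Big|\sum_i\xi_ic_i\mathbf 1_A(x_i)\Big|\le C_0\sqrt k\,\|c\|_2, \tag{11}
$$

where $C_0$ is universal. Let $\mathcal A$ be the Yatracos class.

Use the masks and weights of Algorithm 1, but update the estimate only at times $t_1,t_2,\dots$. Here $t_0=0$, and $t_i$ is the first $t>t_{i-1}$ with $U_t\ge2U_{t_{i-1}}$, or $\infty$ if there is none. These times depend only on $\omega$, and $t_1=1$. At a finite time $t_i$, set

$$
W=U_{t_i}-U_{t_{i-1}},\qquad \bar P=\frac1W\sum_{t_{i-1}<s\le t_i}u_s\tilde P_s .
$$

Choose $\hat P$ in the family to minimize $\sup_{A\in\mathcal A}|\hat P(A)-\bar P(A)|$ up to an additive $W^{-1/2}$. By the definition of $\mathcal A$,

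$$
\|\hat P-P\|_1=2\sup_{A\in\mathcal A}|\hat P(A)-P(A)|
\le4\sup_{A\in\mathcal A}|\bar P(A)-P(A)|+2W^{-1/2}.
$$

Condition on $\omega$ and on the data up to time $t_{i-1}$. The models that generate the batches $t_{i-1}<s\le t_i$ are then fixed. The samples $X_{s,l}$ in these batches, with $\bot$ replaced by $z$, are therefore independent. With $g_A=\mathbf 1_A-\mathbf 1_A(z)$,

$$
\bar P(A)-P(A)=\sum_{s,l}\frac{u_s}{Ww_s}\big(g_A(X_{s,l})-\mathbb Eg_A(X_{s,l})\big).
$$

Put $c_{s,l}=\frac{u_s}{Ww_s}\mathbf 1\{X_{s,l}\ne z\}$. Since $g_A(z)=0$, symmetrization and (11) give

$$
\mathbb E\sup_{A\in\mathcal A}|\bar P(A)-P(A)|\le2(C_0\sqrt k+1)\,\mathbb E\|c\|_2 .
$$

The expected number of samples different from $z$ is at most $n_s(\alpha_s+\lambda_s)$ in an unmasked round and at most $w_s$ in a masked round. In each case this bound equals $w_s^2/u_s$. Hence $\mathbb E\|c\|_2^2\le1/W$, and $\mathbb E\|\hat P-P\|_1\le C_1\sqrt{k/W}$ for a universal $C_1$.

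For $t_i\le t<t_{i+1}$, inequality (9) gives $W\ge U_{t_i}/2\ge U_t/4\ge M_t(\varepsilon)/16$. The current estimate thus has risk at most a constant times $\rho(M_t(\varepsilon))\le\varepsilon_t$. Masking adds at most $8\varepsilon_t$, and the case $t=0$ is trivial as before. ∎

### Proof of Theorem 4

Constants in this proof depend only on $\beta$, $d$ and $B$.

*Part 1.* Let $C\ge4$, to be fixed below, and put $m=\bar M_t(\varepsilon)$. Partition $[0,1]^d$ into $D=h^{-d}$ cubes, where

$$
1/h=\big\lceil\max\{1,m\}^{1/(2\beta+d)}\big\rceil .
$$

Let $\mu$ be Lebesgue measure. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$, mean zero and $|\varphi|\le1$. Let $\varphi_j$ be its copy on the $j$th cube, so that $\gamma=\int\varphi^2$. For a small enough constant $c\le1/6$, the choice $a=ch^\beta$ puts every $p_\sigma$ in $\mathcal H$.

By (2), $\operatorname{avg}\mathbb E_\sigma\theta_j(Q_s)\le\min\{1,4r_s\}\le\varepsilon_s$. The chain rule and (3) give

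$$
\operatorname{avg}\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le16c^2h^{2\beta+d}m\le\tfrac12 .
$$

By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$, so (8) holds. Then (2) gives $r_t\ge a\gamma/4\ge c'\rho_\beta(m)$, where $c'>0$ does not depend on $C$. Take $C=\max\{4,1/c'\}$.

*Part 2.* Put $u_s=\max\{v_s,\varepsilon_{s-1}w_s\}$, so that $U_t=\sum_{s\le t}u_s\ge\bar M_t(\varepsilon)/2$. Let $z=0$. We maintain estimates $\hat P_t$ with densities in $\mathcal H$, starting from the uniform distribution.

If $u_s=v_s$, publish $Q_{s-1}=\hat P_{s-1}$ and define $\tilde P_s$ by (5).

Otherwise, write $e=\varepsilon_{s-1}>0$. Partition the space into cubes $G$ of volume at most $1/(Bw_s)$, so that $P(G)\le1/w_s$. Select each cube independently with probability $e$. Let $Z$ be the union of the selected cubes, with the point $z$ removed. Publish

$$
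Q_{s-1}=\hat P_{s-1}(\,\cdot\setminus Z)+\hat P_{s-1}(Z)\,\delta_z .
$$

This adds at most $2e$ to the expected loss. Define

$$
\tilde P_s(A)=\frac{\#\{l:X_{s,l}\in A\cap Z\}}{e\,w_s}.
$$

Since $Q_{s-1}(Z)=0$, the numerator is, given $Z$, binomial with parameters $n_s$ and $\alpha_sP(A\cap Z)$. Condition only on the history before $Z$ is drawn. Then $\tilde P_s(A)$ is unbiased, and the law of total variance gives

$$
\operatorname{Var}\tilde P_s(A)\le\frac{P(A)}{ew_s}+\frac1e\sum_GP(A\cap G)^2\le\frac{2P(A)}{u_s}.
$$

In both types of round, the variances over any finite partition therefore sum to at most $2/u_s$. Let $\bar P_t=U_t^{-1}\sum_{s\le t}u_s\tilde P_s$. Let $\mathcal C$ be the partition into cubes of side $h$, where

$$
1/h=b\,\big\lceil\max\{1,U_t\}^{1/(2\beta+d)}\big\rceil .
$$

Choose $\hat P_t$ in the compact class $\mathcal H$ to minimize $\sum_{A\in\mathcal C}|\hat P_t(A)-\bar P_t(A)|$. The calculation (10), Cauchy–Schwarz and the triangle inequality give

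$$
\mathbb E\sum_{A\in\mathcal C}|\hat P_t(A)-P(A)|\le2\sqrt{2h^{-d}/U_t}. \tag{12}
$$

It remains to pass from cell probabilities to densities. We claim that every difference $g$ of two members of $\mathcal H$ satisfies

$$
\|g\|_1\le C_2\Big(\sum_{A\in\mathcal C}\Big|\int_Ag\Big|+h^\beta\Big). \tag{13}
$$

Group the cells into blocks of side $bh$. A univariate polynomial of degree below $b$ whose integrals vanish on $b$ disjoint open intervals has $b$ roots, and is therefore zero. Taking tensor products, a polynomial of degree below $b$ in each variable is determined by its integrals over the $b^d$ cells of a block. By equivalence of norms and scaling, its $L^1$ norm on the block is at most a constant times the sum of the absolute values of these integrals.

On each block, Taylor's theorem approximates $g$ by such a polynomial with uniform error $O(h^\beta)$. Summing over the blocks proves (13).

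For $U_t\ge1$, inequalities (12) and (13) give $\mathbb E\|\hat P_t-P\|_1\le C_3\rho_\beta(U_t)$. For $U_t<1$, the same bound holds with $C_3\ge2$. Finally, $\rho_\beta(U_t)\le2\rho_\beta(\bar M_t(\varepsilon))\le2\varepsilon_t$, and masking adds at most $2\varepsilon_t$. ∎

## C Details of the Rates of Section 6

### Proof of Corollary 1

We always have $M_t(\varepsilon)\le2\sum_{s\le t}w_s$. If the series converges, Theorem 1 bounds the risks away from zero.

If it diverges, then $S_t=\sum_{s\le t}\min\{w_s,1\}\to\infty$. Set $\varepsilon_0=1$ and $\varepsilon_t=\min\{1,(\kappa/S_t)^{1/(\nu+1)}\}$. This sequence is nonincreasing, and $\varepsilon_t^\nu/\kappa\le1$. When $\varepsilon_t<1$, the sum in (1) is therefore at least $\varepsilon_t^{\nu+1}S_t/\kappa=1$. The sequence is admissible, and Theorem 2 applies. ∎

### Proof of Corollary 2

*Upper bound.* It suffices to verify (1) for large $t$. Setting finitely many terms to one removes their constraints and can only help the others. There are three sequences to check.

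- If $y>0$, then $V_t\asymp t^y$. For large $C$, the sequence $\varepsilon_t=Ct^{-y/\nu}$ satisfies (1) through its first term.

- If $x\le\nu+1$, take $\varepsilon_t=Ct^{-x/(\nu+1)}$. The rounds $t/2<s\le t$ contribute at least a constant times
$$\min\{t^x\varepsilon_t^{\nu+1},\,t\varepsilon_t\}\ge\min\{C^{\nu+1},C\},$$
which suffices for large $C$.

- If $x>\nu+1$, fix $c\in(\nu/(x-1),1)$ and take $\varepsilon_t=C/(t\log t)$. For large $t$, every round $t^c\le s\le t$ has $w_s\varepsilon_t^\nu\ge\kappa$. These rounds contribute $\sum_{t^c\le s\le t}\varepsilon_{s-1}$, which tends to $C\log(1/c)$. This exceeds one for large $C$.

The sequence $e_t$ is eventually proportional to one of the applicable sequences, so Theorem 2 gives $r_t=O(e_t)$.

*Lower bound.* Suppose $r_t=o(e_t)$. Theorem 1 gives an admissible sequence with $\varepsilon_t=o(e_t)$. We show that the left side of (1) tends to zero.

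We have $V_t=O(t^y)$ if $y>0$, and $V_t=O(\log t)$ otherwise. In either case $V_t\varepsilon_t^\nu\to0$.

If $x\le\nu+1$, the sum in (1) is at most

$$
\varepsilon_t^\nu\sum_{s\le t}\varepsilon_{s-1}w_s
=o\big(t^{-x\nu/(\nu+1)}\big)\cdot O\big(t^{x\nu/(\nu+1)}\big)=o(1).
$$

If $x>\nu+1$, split the sum at $\tau=t^{1/(2x)}$. It is at most

$$
\varepsilon_t^\nu\sum_{s\le\tau}w_s+\sum_{\tau<s\le t}\varepsilon_{s-1}
=O(t^{-1/2})+o\Big(\sum_{\tau<s\le t}\frac1{s\log s}\Big)=o(1),
$$

because the last sum tends to $\log(2x)$. In both cases (1) fails for large $t$, contradicting admissibility. ∎
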